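# The Price of Forgetting: Exact Memory–Risk Trade-offs for Regular Safety Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery-based shields for regular safety properties give their backup policy the state of an automaton. We study how much risk the policy must accept if it has less memory. Suppose the best achievable violation probability over $T$ steps is $\epsilon$, and the automaton's states, ordered by language inclusion, have width $w$. With $m\le w$ memory states, the worst-case violation probability is exactly $1-(m/w)^{T-1}e^{-\lambda}$, where $\Pr(\mathrm{Poisson}(\lambda)\ge T)=\epsilon$. With $m\sim w\ln(1/\epsilon)/\gamma$ states, it is asymptotic to $\epsilon\,((e^\gamma-1)/\gamma)^{T-1}$ as $\epsilon\to0$. Staying within a factor $1+\eta$ of $\epsilon$ takes $\Theta(wT\log(1/\epsilon)/\eta)$ states, however large the automaton. On long horizons no compression is possible for any property whose non-violating states are strongly connected and aperiodic: removing one memory state can raise the risk from $\epsilon$ to $1-\epsilon$.

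## 1 Introduction

Shielding keeps a reinforcement learning agent safe by overriding dangerous actions [2]. In RecReg, Goodall and Belardinelli [1] take the replacement actions from a *backup policy* trained to minimize the probability of violating a regular safety property. This policy observes both the environment state and the state of a deterministic finite automaton (DFA). They remark that these product states carry the least information needed for optimal safe behaviour.

A shield does not need an optimal backup policy, only one whose risk is small. There is also reason to expect that the DFA stores too much. Colcombet, Fijalkow and Horn [3] showed that when violations can be avoided with certainty, the memory required is the *width* of the DFA, the largest number of pairwise incomparable states. Deadlines and battery constraints have width one, even when their DFAs are large. This paper asks: *how much of this saving survives when the unavoidable risk is small but positive?*

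**Contributions.** We give matching upper and lower bounds in three regimes.

1. For memory up to the width, we find the exact worst-case risk at every horizon and risk level (Theorem 1).
2. For memory logarithmic in $1/\epsilon$, we find the exact limiting factor by which risk grows (Theorem 2). We also determine the memory needed for near-optimal risk, up to an absolute constant (Theorem 3).
3. For every property with a strongly connected, aperiodic automaton, we construct a polynomial-size environment in which all of the automaton's memory is needed (Theorem 4).

The upper bounds use deterministic policies. The lower bounds hold for randomized policies that know the model and have a free clock.

**Related work.** Existing work falls into two groups: (**A**) memory requirements in games and (**B**) probabilistic shielding. In group (**A**), the closest result is the width theorem [3], which treats zero risk. Bouyer et al. [4] study memory that reads only labels, again without chance. Bouyer et al. [5] characterize when a fixed memory suffices for exactly optimal play in stochastic games. They also discuss an example of Gimbert and Zielonka in which chance increases the memory required. These works do not quantify the risk caused by insufficient memory. In group (**B**), ProbShield [6] adds a risk budget to the state, and Heck et al. [7] show that safety and maximal permissiveness are incompatible. Both concern the actions a shield permits, whereas our limits apply to the backup policy itself.

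Several ingredients are borrowed. Storing only minimal automaton states comes from [3]. Rounding monotone value functions is standard in branching programs and approximation schemes [8, 9, 10], and Proposition 3 combines these two ideas with the familiar device of a randomly shifted grid. Allocating risk to time steps is standard in control [11]. For $m=w=1$ and $T=2$, Theorem 1 reduces to the equal-revenue calculation from robust pricing [12]. The audit in Theorem 4 is modelled on the quota mechanisms of Jackson and Sonnenschein [13].

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. For finite $K\subset\mathbb R$, let $\lceil z\rceil_K$ be the least element of $K$ that is at least $z$, or $+\infty$ if there is none. Throughout, $E_1,E_2,\dots$ are independent exponential variables of mean one, so that
$$\Pr(E_1+\dots+E_T\le\lambda)=\Pr(\mathrm{Poisson}(\lambda)\ge T).\tag{1}$$

**Environment.** A Markov decision process (MDP) has finite sets $\mathsf S$ of states and $\mathsf A$ of actions, an initial state $s_0$, and a kernel $\mathbf P(\sigma,s'\mid s,a)$. Each transition emits a letter $\sigma$ from a finite alphabet $\Sigma$, as in [3]. The state labels of [1] are the special case $\sigma=\mathsf L(s')$, discussed in Section 4.

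**Regular safety property.** We represent a nontrivial property by the minimal DFA of its bad prefixes. This DFA has state set $\mathsf Q$, initial state $q_0$, and one accepting state $\bot$, which is absorbing. The other states are *live*. Write $qu$ for the state reached from $q$ on the word $u$.

Let $p\preceq q$ mean that $qu=\bot$ implies $pu=\bot$ for every $u$. This is a partial order with least element $\bot$, and $p\preceq q$ implies $pu\preceq qu$. The *width* is the size of a largest antichain of live states.

**Risk.** Fix a horizon $T\ge2$ and let $q_{t+1}=q_t\sigma_{t+1}$. The *risk* of a policy is $\Pr(q_T=\bot)$. Define
$$(\mathbf BU)(s,q)=\min_a\sum_{\sigma,s'}\mathbf P(\sigma,s'\mid s,a)\,U(s',q\sigma).$$
With $V_T(s,q)=\mathbf 1\{q=\bot\}$ and $V_t=\mathbf BV_{t+1}$, the optimal risk over all policies is $V_0(s_0,q_0)$. The operator $\mathbf B$ is monotone, and $\mathbf B(\alpha U+\beta)=\alpha\mathbf BU+\beta$ for constants $\alpha\ge0$ and $\beta$. Since it is a minimum of linear maps, every bounded random function $U$ satisfies
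$$\mathbb E[\mathbf BU]\le\mathbf B\,\mathbb E[U].\tag{2}$$

**Memory.** A deterministic *$m$-state policy* keeps a value $\mu_t\in[m]$. It chooses its action as a function of $(t,s_t,\mu_t)$, and $\mu_{t+1}$ as a function of $(t,s_t,\mu_t,\sigma_{t+1},s_{t+1})$. A randomized $m$-state policy is a distribution over deterministic ones. This includes policies that toss coins at each step. The least risk is always attained by a deterministic policy.

**Problem Statement.** We seek
$$\Phi(m,w,T,\epsilon)=\sup\ \min_{m\text{-state }\pi}\ \mathrm{risk}(\pi),$$
where the supremum ranges over all properties of width at most $w$ and all MDPs whose optimal risk for that property is at most $\epsilon$.

## 3 The Memory of a Backup Policy

We first describe how to compress a policy and then introduce the hard environments. Section 3.1 shows that the two match, and Section 3.2 treats fixed properties. All proofs are in Appendix A.

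**Certificates.** A *$k$-level certificate* is a sequence $U_0,\dots,U_T:\mathsf S\times\mathsf Q\to[0,1]$ with $U_t(\cdot,\bot)=1$ and $U_t\ge\mathbf BU_{t+1}$, in which each of $U_1,\dots,U_{T-1}$ takes at most $k$ values below one.

**Proposition 1 (Compression).** *Suppose the width is at most $w$. For every $k$-level certificate and every $m\le kw$, some $m$-state policy is safe with probability at least*
$$\big(m/(kw)\big)^{T-1}\big(1-U_0(s_0,q_0)\big).$$

**Distributing risk at random.** For a schedule $x\in(0,1)^T$, indexed from zero, define
$$F^x_T=V_T,\qquad F^x_t=\mathbf 1\{\mathbf BF^x_{t+1}>x_t\}.$$
Call $x$ *feasible* if $F^x_0(s_0,q_0)=0$. Here $x_t$ bounds the one-step probability of landing outside the set $\{F^x_{t+1}=0\}$. The thresholds in [1] instead bound the whole remaining risk.

**Proposition 2 (Random schedules).** *A uniformly random schedule is infeasible with probability at most $V_0(s_0,q_0)$.*

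Each feasible schedule yields a one-level certificate. For more levels we round the value function. Let $f(\gamma)=(e^\gamma-1)/\gamma$.

**Proposition 3 (Rounding).** *For $k\ge1$, $c>0$ and $\gamma=\ln(1+1/c)/k$,*
$$\Phi(kw,w,T,\epsilon)+c\le f(\gamma)^{T-1}(\epsilon+c).$$

**Relay environments.** In these environments the agent must repeatedly declare an upper bound on a load. Any overestimate becomes part of the load.

Fix a finite set $\Lambda\subset\mathbb R$. The live DFA states are pairs in $[w]\times\Lambda$, consisting of a *colour* and a *load*, and $q_0$ is any one of them. The letter $\dagger$ sends every state to $\bot$. For all live states $(i,y)$ and $p$ there is a letter $[(i,y),p]$. It sends $(j,z)$ to $p$ if $j=i$ and $z\le y$, and to $\bot$ otherwise.

It follows that $(i,y)\preceq(j,z)$ if $i=j$ and $y\ge z$. The letter $[(i,y),(i,y)]$ shows the converse. Hence the DFA is minimal and has width $w$.

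The MDP is specified by a threshold $b$ and independent real variables $\xi_1,\dots,\xi_T$, where $\xi_T$ has a density. Its state is the time, and its actions are the live DFA states.

- At time $0$ it ignores the action and emits $[q_0,(\chi_1,\lceil\xi_1\rceil_\Lambda)]$, with $\chi_1$ uniform on $[w]$.
- At time $1\le t\le T-2$, action $(i,y)$ emits $[(i,y),(\chi_{t+1},\lceil y+\xi_{t+1}\rceil_\Lambda)]$.
- At time $T-1$, action $(i,y)$ emits $[(i,y),q_0]$ if $y+\xi_T\le b$, and $\dagger$ otherwise.

It emits $\dagger$ whenever a rounded load is infinite, and it loops on $[q_0,q_0]$ from time $T$ onwards. With *fresh colours*, the $\chi_t$ are independent and uniform. With *fixed colours*, $\chi_{t+1}=i$.

For finite sets $K=(K_1,\dots,K_{T-1})$, define
$$Z_1=\xi_1,\qquad Z_{t+1}=\lceil Z_t\rceil_{K_t}+\xi_{t+1},\qquad \mathrm{fail}(K)=\Pr(Z_T>b).$$

**Proposition 4 (Relays).** *(i) If $\Pr(\sum_t\xi_t>b)<\epsilon$, then for some $\Lambda$ both variants have optimal risk at most $\epsilon$.*

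*(ii) With fixed colours, every deterministic $m$-state policy has risk at least $\frac1w\sum_{i\in[w]}\mathrm{fail}(K^i)$, for some sets satisfying $\sum_i|K^i_t|\le m$ at each $t$.*

### 3.1 Bounded Horizons

**Theorem 1 (Poisson law).** *Let $1\le m\le w$ and $\epsilon\in(0,1)$, and define $\lambda$ by $\Pr(\mathrm{Poisson}(\lambda)\ge T)=\epsilon$. Then*
$$\Phi(m,w,T,\epsilon)=1-(m/w)^{T-1}e^{-\lambda}.$$

For $m=w$, this is asymptotic to $(T!\,\epsilon)^{1/T}$ as $\epsilon\to0$. Thus the memory that suffices at zero risk turns a risk of $\epsilon$ into roughly its $T$-th root. A logarithmic factor more memory reduces the loss to a constant factor.

**Theorem 2 (Logarithmic memory).** *Fix $w$, $T$ and $\gamma>0$. If $\epsilon\to0$ and $m/\ln(1/\epsilon)\to w/\gamma$, then*
$$\frac{\Phi(m,w,T,\epsilon)}{\epsilon}\longrightarrow\left(\frac{e^\gamma-1}{\gamma}\right)^{T-1}.$$

In practice $T$ is often much larger than $\ln(1/\epsilon)$. The next bound is uniform in all parameters.

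**Theorem 3 (Near-optimal risk).** *Let $T\ge3$, $0<\epsilon\le1/50$ and $0<\eta\le1/64$. The least $m$ with $\Phi(m,w,T,\epsilon)\le(1+\eta)\epsilon$ satisfies*
$$\frac{w(T-2)\ln(1/\epsilon)}{128\,\eta}<m\le w\left\lceil\frac{3T\ln(1+1/\epsilon)}{\eta}\right\rceil.$$

**Action replacement (shielding).** The shield can also run on the compressed state. The proof of Proposition 1 maintains a pessimistic state $p_t\preceq q_t$, which takes at most $kw+1$ values given $(t,s_t)$. Allow a proposed action $a$ when $\mathbb E[U_{t+1}(s',p_t\sigma)\mid s_t,p_t,a]<\epsilon_t$, and otherwise use the backup action. In either case $U_t(s_t,p_t)$ grows by at most $\epsilon_t$ in expectation. Every shielded task policy therefore has risk at most $U_0(s_0,q_0)+\sum_t\epsilon_t$.

A term for the backup's own risk is needed even with the full DFA, although [1, Theorem 1] omits it. For example, take $\epsilon_1=\epsilon\le1/2$ and all other budgets zero. A forced step of risk $0.9\epsilon$ followed by a permitted step of risk $0.9\epsilon$ has total risk above $\epsilon$.

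### 3.2 Long Horizons

The relay properties depend on the parameters. We now fix the property. A *recurrent class* is a strongly connected set $C$ of live states from which every letter leads into $C\cup\{\bot\}$. It is *aperiodic* if its cycle lengths have greatest common divisor one.

**Theorem 4 (All or nothing).** *Suppose the DFA has an aperiodic recurrent class of $n\ge2$ states, and let $\epsilon\in(0,1/2)$. There is an MDP of size polynomial in $|\mathsf Q|$ and $\ln(1/\epsilon)$, with horizon $T=O(|\mathsf Q|+n^7\ln(1/\epsilon))$, in which some $n$-state policy has risk at most $\epsilon$ and every $(n-1)$-state policy has risk at least $1-\epsilon$. Both bounds also hold over the infinite horizon.*

When the class contains all live states, the memory used by the product construction of [1] cannot be reduced at all, even in exchange for an almost vacuous guarantee.

## 4 Examples

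**Numerical values.** The table evaluates Theorem 1 at $m=w$. For width one, these are the worst-case risks of the best memoryless policy.

| Optimal risk $\epsilon$ | $T=2$ | $T=5$ | $T=10$ |
|---|---|---|---|
| 0.001 | 0.04 | 0.52 | 0.95 |
| 0.01 | 0.14 | 0.72 | 0.98 |

**Seaquest.** The property $\square(\texttt{diver}\to\lozenge^{\le30}\texttt{surface})$ from [1] has 31 live states: one idle state and 30 deadlines. They form a chain, so no memory is needed when zero risk is attainable [3]. They also form a recurrent class with a self-loop. By Theorem 4, for every $\epsilon\in(0,1/2)$ there is an environment in which 31 memory states achieve risk at most $\epsilon$, while 30 incur risk at least $1-\epsilon$.

**State labels.** Our upper bounds apply unchanged to state-labelled MDPs. To transfer the relay bounds, add a letter that fixes every DFA state. Then replace each transition by an action-independent state carrying its letter, followed by a decision state carrying the new letter. The lower bounds then hold at twice the horizon.

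## 5 Conclusion

On a bounded horizon, a backup policy's memory can be bounded by the width of its safety property, the horizon and the risk level. We determined this trade-off exactly up to the width, and asymptotically exactly for logarithmic memory. On long horizons, every state of an aperiodic recurrent class is needed. We leave open the exact value of $\Phi$ for $m>w$ at fixed $\epsilon$, and the long-horizon memory of automata with several components.

## A Proofs

### A.1 Proof of Proposition 1

For each $(t,s,q)$, choose $\rho_t(s,q)\preceq q$ minimal in the level set $\{p:U_t(s,p)=U_t(s,q)\}$. The only minimal element at level one is $\bot$. At each other level the minimal elements form an antichain of live states. So for $1\le t\le T-1$, the map $\rho_t(s,\cdot)$ takes at most $kw$ live values.

Consider an ideal run that starts with $p_0=q_0$, plays an action attaining $(\mathbf BU_{t+1})(s_t,p_t)$, and sets
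$$p_{t+1}=\rho_{t+1}(s_{t+1},p_t\sigma_{t+1}).$$
By induction $p_t\preceq q_t$. Since $\rho_{t+1}$ preserves $U_{t+1}$, the process $U_t(s_t,p_t)$ is a supermartingale. Hence $\Pr(p_T=\bot)\le U_0(s_0,q_0)$. If $p_T\ne\bot$, then every $p_t$ is live and the run is safe.

For each $1\le t\le T-1$ and each $s$, place the live values of $\rho_t(s,\cdot)$ in $kw$ slots. Retain $m$ slots uniformly at random, independently over $(t,s)$. The policy follows the ideal run and stores the index of $p_t$ among the retained slots. Once $p_t$ is $\bot$ or is not retained, it stores an arbitrary index.

Given an ideal run with $p_T\neq\bot$, all of $p_1,\dots,p_{T-1}$ are retained with probability $(m/(kw))^{T-1}$. In that case the policy reproduces the run. ∎

### A.2 Proof of Proposition 2

We show $\mathbb E[F^x_t]\le V_t$ by backward induction. The case $t=T$ holds by definition. The function $\mathbf BF^x_{t+1}$ takes values in $[0,1]$ and is independent of the uniform variable $x_t$. By (2),
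$$\mathbb E[F^x_t]=\mathbb E[\mathbf BF^x_{t+1}]\le\mathbf B\,\mathbb E[F^x_{t+1}]\le\mathbf BV_{t+1}=V_t.\qquad∎$$

### A.3 Proof of Proposition 3

Draw $\theta_1,\dots,\theta_{T-1}$ independently and uniformly from $[0,1)$. Let $r_t(v)$ round $v\in[0,1]$ up to the grid
$$\{ce^{\gamma(j+\theta_t)}-c:\ j=0,1,2,\dots\}$$
and cap the result at one. Exactly $k$ grid points lie below one. Before capping, rounding multiplies $v+c$ by $e^{\gamma u}$ with $u$ uniform on $[0,1)$. Thus $\mathbb E[r_t(v)]+c\le f(\gamma)(v+c)$.

Set $U_T=V_T$, $U_t=r_t(\mathbf BU_{t+1})$ for $1\le t\le T-1$, and $U_0=\mathbf BU_1$. This is a $k$-level certificate. For $t\ge1$, independence, (2) and backward induction give
$$\mathbb E[U_t]+c\le f(\gamma)\,\mathbf B\big(\mathbb E[U_{t+1}]+c\big)\le f(\gamma)^{T-t}(V_t+c).$$
Therefore $\mathbb E[U_0]+c\le f(\gamma)^{T-1}(V_0+c)$. Fix shifts for which $U_0(s_0,q_0)$ is at most its mean, and apply Proposition 1 with $m=kw$. ∎

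### A.4 Proof of Proposition 4

(i) Take $\Lambda=\{j/N:j\in\mathbb Z,\ |j|\le N^2\}$. The policy that plays the current DFA state has risk $\mathrm{fail}(\Lambda,\dots,\Lambda)$. As $N\to\infty$, $Z_T$ converges pointwise to $\sum_t\xi_t$, which has no atom at $b$. So the risk converges to $\Pr(\sum_t\xi_t>b)<\epsilon$.

(ii) Since the MDP state is the time, the policy uses at most $m$ actions at each time. Let $K^i_t$ contain the loads of those with colour $i$. On a safe run with $\chi_1=i$, the action at each time $1\le t\le T-1$ is $(i,y_t)$ with $y_t\in K^i_t$. Setting $y_0=0$ and $y_T=b$, safety requires
$$\xi_t\le y_t-y_{t-1}\qquad(1\le t\le T).\tag{3}$$
By induction $\lceil Z_t\rceil_{K^i_t}\le y_t$ for $t<T$, and so $Z_T\le b$. Average over $i$. ∎

### A.5 Proof of Theorem 1

**Upper bound.** Let $\lambda'>\lambda$. For a uniform schedule, the variables $-\ln(1-x_t)$ are independent exponentials. By (1),
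$$\Pr\Big(\prod_t(1-x_t)\ge e^{-\lambda'}\Big)>\epsilon.$$
By Proposition 2, some schedule in this event is feasible. For that schedule put
$$\kappa_t=\prod_{j=t}^{T-1}(1-x_j),\qquad U_t=1-\kappa_t(1-F^x_t).$$
Where $F^x_t=1$, which includes $q=\bot$, we have $U_t=1$. Where $F^x_t=0$,
$$\mathbf BU_{t+1}=1-\kappa_{t+1}(1-\mathbf BF^x_{t+1})\le1-\kappa_{t+1}(1-x_t)=U_t.$$
So $U$ is a one-level certificate with $1-U_0(s_0,q_0)\ge e^{-\lambda'}$. Apply Proposition 1 and let $\lambda'\downarrow\lambda$.

**Lower bound.** Let $0<\lambda'<\lambda$. Take the relay with fresh colours, $\xi_t=-E_t$ and $b=-\lambda'$. By (1) and Proposition 4(i), we can make its optimal risk at most $\epsilon$.

A deterministic $m$-state policy produces at most $m^{T-1}$ action sequences $(i_t,y_t)_{t=1}^{T-1}$. A given sequence is safe only if (3) holds and $\chi_t=i_t$ for every $t$. Since $\Pr(\xi_t\le z)\le e^z$ for all real $z$, this event has probability at most
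$$w^{-(T-1)}\prod_{t=1}^Te^{y_t-y_{t-1}}=w^{-(T-1)}e^{-\lambda'}.$$
A union bound shows that the policy is safe with probability at most $(m/w)^{T-1}e^{-\lambda'}$. Let $\lambda'\uparrow\lambda$. ∎

### A.6 Proof of Theorem 2

**Upper bound.** Apply Proposition 3 with $k=\lfloor m/w\rfloor$ and $c=\epsilon/\ln(1/\epsilon)$. Then $c/\epsilon\to0$ and $\ln(1+1/c)/k\to\gamma$.

**Lower bound.** Fix positive integers $\ell,N$, and let $D=(N+1)\ell$. Take fixed colours, $\xi_1=E_1$, $\xi_T=E_T$, and $\xi_t=\min(E_t,D)$ otherwise.

For $b,z\ge0$ we have $\Pr(E_1+E_T>b-z)\le(1+b)e^{z-b}$. Also $\mathbb E[e^{\min(E_t,D)}]=1+D$. Hence Proposition 4(i) applies if we define $b>0$ by
$$\epsilon=(2+b)e^{-b}(1+D)^{T-2}.\tag{4}$$
Note that $b\sim\ln(1/\epsilon)$.

Take the sets $K^i_t$ from Proposition 4(ii), and add all positive multiples of $\ell$ up to $b$. Adding points can only decrease $\mathrm{fail}$. Let $n^i_t(j)$ count the points of the enlarged set in the block $J_j=((j-1)\ell,j\ell]$.

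Put $M=\lfloor b/\ell\rfloor-(T-2)N$, which is positive for small $\epsilon$. A *route* is a sequence $(j_1,\dots,j_{T-1})$ with $j_1\in[M]$ and $j_{t+1}-j_t\in[N]$. Along a route, rounding stays within each block, all blocks lie in $(0,b]$, and the increments between blocks lie in $(0,D)$. On that interval the noise has density $e^{-z}$. Multiplying densities gives, for colour $i$,
$$\Pr\big(Z_t\in J_{j_t}\text{ for all }t<T,\ Z_T>b\big)=e^{-b}\prod_{t=1}^{T-1}\int_{J_{j_t}}e^{\lceil z\rceil_{K^i_t}-z}\,dz.$$
If a block is cut into $n$ cells of lengths $d_1,\dots,d_n$, its integral is $\sum_r(e^{d_r}-1)$. By convexity this is at least $\ell f(\ell/n)$.

The function $\ln f(\gamma)=\ln\int_0^1e^{\gamma u}du$ is convex and increasing, so $n\mapsto\ln f(\ell/n)$ is convex and decreasing. For a uniformly random route, each $j_t$ takes any given value with probability at most $1/M$. The average of $n^i_t(j_t)$ over routes and colours is therefore at most $1+m/(wM)$.

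The $MN^{T-2}$ routes define disjoint events. Summing over them, averaging over colours and applying Jensen's inequality gives
$$\mathrm{risk}\ge e^{-b}\,M\ell\,(N\ell)^{T-2}\,f\!\left(\frac{\ell}{1+m/(wM)}\right)^{T-1}.$$
Since $M\ell/b\to1$ and $m/(wM)\to\ell/\gamma$, dividing by (4) yields
$$\liminf\frac{\Phi}{\epsilon}\ge\left(\frac{N\ell}{1+(N+1)\ell}\right)^{T-2}f\!\left(\frac{\ell}{1+\ell/\gamma}\right)^{T-1}.$$
Let $N,\ell\to\infty$. ∎

### A.7 Proof of Theorem 3

**Upper bound.** Apply Proposition 3 with $c=\epsilon$ and $k=\lceil3T\ln(1+1/\epsilon)/\eta\rceil$. Since $f(\gamma)\le e^\gamma$ and $\gamma T\le\eta/3$, the risk is at most $(2e^{\eta/3}-1)\epsilon\le(1+\eta)\epsilon$.

**The environment.** For the lower bound, let $v=1/(T-2)$ and suppose $m\le w\ln(1/\epsilon)/(128\eta v)$. Take fixed colours, $\xi_1=E_1$, $\xi_T=E_T$, and $\xi_t\sim\mathcal N(0,v)$ otherwise. Write $X_t=\xi_1+\dots+\xi_t$ and $\mathcal E=\{X_T>b\}$. Choose $b$ so that
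$$(1+\eta)e^{-\eta}\epsilon<\Pr(\mathcal E)<\epsilon.$$
Then Proposition 4(i) applies. The Gaussian part of $X_T$ is nonnegative with probability one half, so $\Pr(X_T>z)\ge\frac12(1+z)e^{-z}$ for $z\ge0$. As $3e^{-5}>1/50$, we get $b>5$, and then $b\ge\ln(1/\epsilon)$.

For $s\in[0,1]$, the sum of an exponential and an independent $G\sim\mathcal N(0,s)$ has density
$$g_s(z)=e^{s/2-z}\Pr(G+s\le z).$$
Its tail at $z$ is at most $e^{s/2-z}$, and $g_s(z)\ge\frac12e^{s/2-z}$ for $z\ge1$.

For $1\le t\le T-2$ and $s=(t-1)v$, the variables $X_t$ and $X_T-X_t$ have densities $g_s$ and $g_{1-s}$. Consequently
$$h_t(y):=\Pr(\mathcal E\mid X_t=y)\le e^{(1-s)/2+y-b},$$
$$\Pr(\mathcal E)=\int_0^\infty e^{-y}h_1(y)\,dy\le(b+1)e^{1/2-b},$$
where we used $h_1\le1$ for $y>b$. Gaussian integration by parts gives
$$\mathbb E[\xi_{t+1}\mathbf 1_{\mathcal E}\mid X_t=y]=v\,h_t'(y)=v\,g_{1-s}(b-y).$$

**Rounding creates drift.** Fix sets $K$ and put $a=32\eta v\le v/2$. For $t\le T-2$ let
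$$H_t=\{y\in[1,b-1]:\lceil y\rceil_{K_t}\ge y+a\},$$
and let $H_{T-1}=\varnothing$. For $t\le T-2$, the Lebesgue measure $|H_t|$ is at least $b-2-a|K_t|$.

Define $Y_1=\xi_1$ and $Y_{t+1}=Y_t+a\mathbf 1\{Y_t\in H_t\}+\xi_{t+1}$. Since rounding is monotone, induction gives $Y_t\le Z_t$. The law of $Y$ has density $e^W$ with respect to the law of $X$, where
$$W=\sum_{t=1}^{T-2}\mathbf 1\{X_t\in H_t\}\left(\frac{a\xi_{t+1}}v-\frac{a^2}{2v}\right).$$
By Jensen's inequality,
$$\mathrm{fail}(K)\ge\mathbb E[e^W\mathbf 1_{\mathcal E}]\ge\Pr(\mathcal E)\,e^{\mathbb E[W\mid\mathcal E]}.$$
Using $a^2/(2v)\le a/4$, the $t$-th term of $\mathbb E[W\mathbf 1_{\mathcal E}]$ is
$$\int_{H_t}g_s(y)\left(a\,g_{1-s}(b-y)-\frac{a^2}{2v}h_t(y)\right)dy\ge\frac a8\,e^{1/2-b}\,|H_t|.$$
Therefore
$$\mathbb E[W\mid\mathcal E]\ge\frac a{8(b+1)}\sum_{t=1}^{T-2}(b-2-a|K_t|).$$

**Conclusion.** Apply this to the sets of Proposition 4(ii), and average over colours using convexity of the exponential. Since $a(T-2)=32\eta$, $am/w\le b/4$ and $b>5$,
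$$\mathrm{risk}\ge\Pr(\mathcal E)\exp\left(\frac{4\eta\,(b-2-b/4)}{b+1}\right)\ge e^\eta\Pr(\mathcal E)>(1+\eta)\epsilon.\qquad∎$$

### A.8 Proof of Theorem 4

We use two standard facts. In a strongly connected aperiodic digraph on $n$ vertices, every ordered pair of vertices is joined by a walk of length exactly $n^2$ [14]. A sum of $N$ independent variables in $[1,n]$ exceeds its mean by $d\ge0$ with probability at most $e^{-2d^2/(Nn^2)}$, and the same bound holds below the mean [15].

**Words.** List the class as $c_1,\dots,c_n$, so that $c_i\not\preceq c_j$ whenever $i<j$. We need four kinds of words.

1. A word $u_i$ of length exactly $n^2$ with $c_1u_i=c_i$.
2. For $j\le l$, a word $x_{jl}$ of length at most $2n^2$ with $c_jx_{jl}=c_1$, and with $c_lx_{jl}=\bot$ if $j<l$. For $j<l$, take a shortest word sending $c_l$ to $\bot$ and keeping $c_j$ live. It never repeats a pair of live states, so its length is at most $n^2$. Then append a walk to $c_1$. For $j=l$, just take such a walk.
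3. A word $y$ of length at most $2n^3$ that fixes $c_1$ and maps $C$ into $\{c_1,\bot\}$. Start with the empty word. While the image of $C$ contains some $c_l$ with $l>1$, append $x_{1l}$. Each step reduces the number of live states in the image.
4. The word $z=y\,u_2\,x_{12}$, which sends all of $C$ to $\bot$.

**The environment.** The MDP first emits a shortest word leading from $q_0$ to $c_1$. It then plays $N=\lceil32n^4\ln(2/\epsilon)\rceil$ rounds. In round $r$:

1. It draws $i_r$ uniformly from $[n]$ and emits $u_{i_r}$.
2. It arrives at a decision state that records only $r$ and the sum of earlier declarations. The agent declares some $j_r\in[n]$.
3. It draws $l$ uniformly from $\{j_r,\dots,n\}$ and emits $x_{j_rl}\,y$.

Actions have no effect at other states. After the last round the MDP audits the declarations, emitting $z$ if
$$\sum_rj_r>\frac{N(n+1)}2+\frac N{8n}.$$
It then repeats $u_1$ forever.

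Every round ends with the DFA in $c_1$ or $\bot$, so no first violation occurs after the audit. The audit ends by time $O(|\mathsf Q|+Nn^3)$. Apart from the position in the word being emitted, a state need only record $r$, the running sum and which word that is. The size is therefore polynomial.

**With $n$ states.** Track the DFA state within $C$ and declare $j_r=i_r$. Every round is then survived. The audit fails with probability at most $e^{-N/(32n^4)}\le\epsilon/2$.

**With $n-1$ states.** Fix a deterministic policy. Let $L_r$ indicate that the DFA is live after round $r$, with $L_0=1$. Condition on a history up to the start of round $r$ with $L_{r-1}=1$.

At the decision the DFA is in $c_{i_r}$. Neither the time nor the MDP state depends on $i_r$. Hence $j_r$ is a function of $i_r$ with at most $n-1$ values, and $j_r\ne i_r$ with probability at least $1/n$.

Put $\tau=1/n^2$. Given also $i_r$, the expectation of $L_re^{-\tau(j_r-i_r)}$ is at most $1$ if $j_r=i_r$, and at most $e^{-\tau}$ if $j_r>i_r$. If $j_r<i_r$, the draw $l=i_r$ causes a violation, so the expectation is at most
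$$(1-1/n)\,e^{\tau(n-1)}\le e^{-\tau}.$$
Averaging over $i_r$ gives at most $1-(1-e^{-\tau})/n\le e^{-\tau/(2n)}$.

Let $D=\sum_r(j_r-i_r)$. Iterating over rounds yields $\mathbb E[L_Ne^{-\tau D}]\le e^{-\tau N/(2n)}$. By Markov's inequality,
$$\Pr\big(L_N=1,\ D\le N/(4n)\big)\le e^{-N/(4n^3)}\le\epsilon/2.$$
If instead $D>N/(4n)$, passing the audit requires $\sum_ri_r<N(n+1)/2-N/(8n)$. This also has probability at most $\epsilon/2$. The policy is therefore safe with probability at most $\epsilon$. ∎
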